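\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Hent}{\mathbf{H}}
\newcommand{\PI}{P_{\mathrm{I}}}
\newcommand{\PII}{P_{\mathrm{II}}}

\title{Error bounds for novelty detection on path space\\ without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the type-I and type-II error bounds of
\citet{GJLLS} for signature tests under a transportation-cost inequality.
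Integrating the triangle inequality against a coupling bounds the power against
any alternative. Taking as alternative the null law conditioned on a tail event
then bounds the false positive rate. No duality, convex conjugation or rough path
extension theorem is used, and the factors involving the dimension disappear.
Two examples show that the original statements need care: a finite threshold of
the advertised order calls for a deviation function that is quadratic at infinity
rather than at the origin, and multidimensional paths of H\"older exponent at most
$1/2$ must be measured in a rough path norm.
\end{abstract}

\noindent\textbf{MSC:} 60L10, 60L20, 60E15, 62M07

\tableofcontents

\section{Introduction}

A novelty detector for trajectories is useful only if one knows how often it raises
a false alarm and how often it misses an anomaly. Given one path
$X:[0,1]\to\R^d$ and a reference law $\mu$, \citet{GJLLS} study the test of
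\[
H_0: X\sim\mu \quad\text{against}\quad H_1: X\sim\nu\neq\mu
\]
that rejects $H_0$ on the set
\[
\Omega_r:=\{x:\langle w,S_N(x)\rangle>r\},\qquad r>0,
\]
where $S_N$ is the signature truncated at level $N$ and $w$ is a linear functional.
The two error probabilities are
\[
\PI(r):=\mu(\Omega_r)\qquad\text{and}\qquad \PII(r):=1-\nu(\Omega_r).
\]
Their main result, the type-I error theorem of their Section~3.2, concerns laws
$\mu$ satisfying a transportation-cost inequality (TCI) for the $p$-th power of a
H\"older distance. It provides a critical value of order
$(\log(1/\alpha))^{N/(2p)}$ at significance level $\alpha$. A companion theorem
bounds $\PII$ from below in terms of the relative entropy of $\nu$ with respect
to $\mu$.

The two theorems are proved there separately. The type-I bound rests on
Proposition~2.4 and Corollary~2.6 of \citet{GJ}, which pass through Kantorovich
duality, the convex conjugate of the deviation function, the variational formula
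for entropy, and a Gaussian randomisation of the Laplace transform. The type-II
bound rests on a dual formula for the transportation cost, obtained by
$c$-transforms. Both also quote the decay estimate for iterated integrals from
rough path theory.

\subsection{Contributions}

We deduce both theorems from one inequality. With $F(x)=\|x\|^p$ and $W_c$ the
transportation cost,
\[
u\,\nu(F>u)\le \ex_\mu[F]+W_c(\mu,\nu).
\]
Since $F$ is large on $\Omega_r$, this is a bound on the power
(Theorem~\ref{thm:II}). For $\nu=\mu(\,\cdot\mid F>u)$ the left-hand side equals
$u$ and the relative entropy equals $-\log\mu(F>u)$, so it is also a bound on the
false positive rate (Theorem~\ref{thm:I}). The pathwise estimate needed to compare
$\Omega_r$ with $\{F>u\}$ is proved by halving an interval (Lemma~\ref{lem:path}).
These proofs quote nothing from optimal transport or rough path theory, and the
factors $d^N$ and $d^p$ of the original bounds do not arise.

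Remark~\ref{rem:compare} matches our statement with the printed one. Two points
are substantive, and Section~\ref{sec:examples} gives a counterexample for each.
First, the printed assumption that the deviation function is quadratic near the
origin does not make the critical value finite. We prove finiteness under
quadratic growth at infinity. Under the printed assumption we give a finite
critical value of the best possible order (Proposition~\ref{prop:origin}).
Second, if $d,N\ge2$ and the H\"older exponent is at most $1/2$, both theorems
are false for the plain H\"older norm. We prove them for that norm in all other
cases, and for the rough path norm in every case.

\subsection{Related work}

The idea of testing a TCI on a conditioned measure is due to \citet{Marton}.
In its usual form \citep[Theorem~1.7]{GL10}, her argument conditions on two sets,
joins them by the triangle inequality for $W_c$ (which requires gluing
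couplings), and gives concentration about a median up to an additive offset.
We condition on one set and use the triangle inequality only between paths.
This centres the bound at the mean and gives the power bound from the same line.
The variant is a small one and may well be folklore. For convex deviation
functions, the resulting deviation inequality is known through duality; see
\citet{BG}, \citet{GL07} and \citet[Corollary~5.3]{GL10}.

Decay estimates for iterated integrals of rough paths are due to \citet{Lyons}.
The midpoint recursion \eqref{eq:recursion} appears in \citet{FLM}, after the
higher levels have been constructed by a sewing lemma. Our path space is a
completion of smooth paths, for which the quantities in the recursion are plainly
finite, so we can omit the sewing. In Section~\ref{sec:examples}, the first example
uses a weighted Pinsker inequality in the manner of \citet{BV}, and the second
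uses the classical trigonometric obstruction to integration at exponent $1/2$,
which goes back to \citet{Young}.

\section{Signature statistics on path space}\label{sec:statistics}

Fix $\gamma\in(0,1)$, $p\in(0,1]$ and integers $d,N\ge1$. Tensor powers of $\R^d$
carry the Hilbert--Schmidt norm, so that $|u\otimes v|=|u||v|$.

\subsection{The path space}

For a smooth path $x:[0,1]\to\R^d$, put $S^0_{s,t}(x)=1$ and
\[
S^k_{s,t}(x):=\int_{s<t_1<\dots<t_k<t}dx_{t_1}\otimes\dots\otimes dx_{t_k}.
\]
Splitting the simplex according to the number of $t_i$ below $u\in[s,t]$ gives
Chen's identity
\begin{equation}\label{eq:chen}
S^k_{s,t}=\sum_{j=0}^kS^j_{s,u}\otimes S^{k-j}_{u,t}.
\end{equation}
For a two-parameter function $g$, write
$[g]_\beta:=\sup_{s<t}|g_{s,t}|/(t-s)^\beta$.

\begin{definition}\label{def:space}
Fix an integer $n\ge1$ such that
\begin{equation}\label{eq:n}
(n+1)\gamma>1,\qquad\text{or}\qquad d=1,\qquad\text{or}\qquad N\le n.
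\end{equation}
The path space $\X$ is the completion of the smooth paths under the metric
\[
D(x,y):=\sup_{t}|x_t-y_t|+\max_{1\le k\le n}\big[S^k(x)-S^k(y)\big]_{k\gamma}^{1/k},
\]
and we write $\|x\|:=D(x,0)$.
\end{definition}

For $n=1$ we have $D(x,y)=\|x-y\|_\gamma$, and $\X$ is exactly the space
$C^\gamma([0,1];\R^d)$ of \citet{GJLLS}. This choice is allowed when $\gamma>1/2$,
when $N=1$, and when $d=1$, the case in which their type-I theorem is printed.
The choice $n=\lfloor1/\gamma\rfloor$ is always allowed, and gives the geometric
$\gamma$-H\"older rough paths with their homogeneous norm.

\subsection{A pathwise estimate}

The constant
\[
K:=1\vee\sup_{k\in\mathbb N,\ k\gamma>1}\frac{k-1}{2^{k\gamma}-2}
\]
is finite and depends only on $\gamma$.

\begin{lemma}\label{lem:path}
For $1\le k\le N$, the map $S^k_{0,1}$ extends continuously to $\X$, and
$|S^k_{0,1}(x)|\le K^{k-1}\|x\|^k$.
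\end{lemma}

\begin{proof}
If $d=1$, then $S^k_{0,1}(x)=(x_1-x_0)^k/k!$ and both claims are clear. Let
$d\ge2$ and let $x$ be smooth. Then
$M_k:=[S^k(x)]_{k\gamma}\le\sup_t|\dot x_t|^k$ is finite. We show by induction
that $M_k\le K^{k-1}\|x\|^k$. For $k\le n$ this follows from the definition of
$\|x\|$. For $n<k\le N$ we have $k\gamma>1$ by \eqref{eq:n}, and \eqref{eq:chen}
at $u=(s+t)/2$ gives
\begin{equation}\label{eq:recursion}
2^{k\gamma}M_k\le 2M_k+\sum_{j=1}^{k-1}M_jM_{k-j}.
\end{equation}
Hence $(2^{k\gamma}-2)M_k\le(k-1)K^{k-2}\|x\|^k$, which closes the induction.

For smooth $x,y$, the finite quantities $\Delta_k:=[S^k(x)-S^k(y)]_{k\gamma}$
satisfy $\Delta_k\le D(x,y)^k$ for $k\le n$. For $n<k\le N$, subtracting the two
midpoint identities gives
\[
(2^{k\gamma}-2)\Delta_k\le\sum_{j=1}^{k-1}\big(\Delta_jM_{k-j}(x)+M_j(y)\Delta_{k-j}\big).
\]
By induction, $\Delta_k\to0$ as $D(x,y)\to0$, uniformly on bounded sets. So
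$S^k_{0,1}$ extends to the completion, and the bound extends with it.
\end{proof}

\subsection{The rejection region}

Let $S_N:=(S^k_{0,1})_{0\le k\le N}$, and let $w=(w_k)_{0\le k\le N}$ have norm
$\|w\|=(\sum_k|w_k|^2)^{1/2}$. The coefficient $w_0$ adds a constant to the
statistic. We take $w_0=0$ and $w\ne0$; for general $w_0$, replace $r$ by $r-w_0$
in the bounds. Set
\[
F(x):=\|x\|^p,\qquad \Lambda:=\sqrt N K^{N-1}\|w\|,\qquad
\theta(r):=\Big(\frac r\Lambda\Big)^{p}\wedge\Big(\frac r\Lambda\Big)^{p/N}.
\]
The function $\theta$ is an increasing bijection of $[0,\infty)$, with inverse
$\theta^{-1}(u)=\Lambda(u^{1/p}\vee u^{N/p})$. By Cauchy--Schwarz and
Lemma~\ref{lem:path},
$\langle w,S_N(x)\rangle\le\Lambda(\|x\|\vee\|x\|^N)=\theta^{-1}(F(x))$.
Therefore
\begin{equation}\label{eq:inclusion}
\Omega_r\subset\{F>\theta(r)\}.
\end{equation}

\section{Error bounds via transportation-cost inequalities}\label{sec:bounds}

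\subsection{The coupling inequality}

Let $\mathscr P(\X)$ be the set of Borel probability measures on $\X$, and let
$c:=D^p$.

\begin{definition}
For $\mu,\nu\in\mathscr P(\X)$, the transportation cost $W_c(\mu,\nu)$ is the
infimum of $\int c\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. The
relative entropy $\Hent(\nu|\mu)$ equals $\ex_\mu[h\log h]$ if $\nu=h\mu$, and
$+\infty$ if $\nu\not\ll\mu$.
\end{definition}

If $\mu(A)>0$, the conditioned measure $\mu_A:=\mu(\,\cdot\mid A)$ has density
$\mathbf 1_A/\mu(A)$, so
\begin{equation}\label{eq:conditioning}
\Hent(\mu_A|\mu)=-\log\mu(A).
\end{equation}
The following hypothesis, that of \citet{GJLLS}, is in force throughout this
section.

\begin{assumption}\label{ass:tci}
There is a continuous, strictly increasing function $a:[0,\infty]\to[0,\infty]$
with $a(0)=0$ such that $a(W_c(\mu,\nu))\le\Hent(\nu|\mu)$ for every $\nu\ll\mu$.
\end{assumption}

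We write $a^{-1}(h):=\sup\{t:a(t)\le h\}\in[0,\infty]$ and
$m:=\ex_\mu[F]=\ex_\mu\|X\|^p$.

\begin{lemma}\label{lem:coupling}
The mean $m$ is finite, and for every $\nu\in\mathscr P(\X)$ and $u\ge0$,
\begin{equation}\label{eq:coupling}
u\,\nu(F>u)\le\ex_\nu[F]\le m+W_c(\mu,\nu).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is Markov's. Since $p\le1$, the triangle inequality gives
$F(y)\le F(x)+c(x,y)$. Integrating against a coupling and taking the infimum
gives the second.

Now choose $R$ so large that $A=\{F\le R\}$ satisfies $-\log\mu(A)<a(1)$. Then
$W_c(\mu,\mu_A)<1$ by \eqref{eq:conditioning}. The second inequality, with the two
measures exchanged, gives $m\le R+1$.
\end{proof}

\subsection{Power and false positive rate}

\begin{theorem}[Type-II error]\label{thm:II}
Let $\nu\in\mathscr P(\X)$, $r>0$ and $B:=m+a^{-1}(\Hent(\nu|\mu))$. Then
$\PII(r)\ge1-B/\theta(r)$, and
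\begin{equation}\label{eq:typeII}
\PII(r)\ge1-\Big(\frac{\|w\|}{r}\Big)^{\frac pN}K^pN^{\frac p{2N}}\times
\begin{cases}
1-\frac1N+\frac BN,& B\le1,\\[2pt]
B,& B>1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:inclusion}, \eqref{eq:coupling} and Assumption~\ref{ass:tci}, the
power $q:=\nu(\Omega_r)$ satisfies $\theta(r)q\le B$. This is the first claim.

Put $v:=(\Lambda/r)^p$. If $v\le1$, the first claim reads $q\le v^{1/N}B$. If
$v>1$, it reads $q\le vB$, so that
$q\le q^{1/N}\le v^{1/N}B^{1/N}\le v^{1/N}(1-\frac1N+\frac BN)$ by concavity.
The last factor in \eqref{eq:typeII} is the larger of $B$ and
$1-\frac1N+\frac BN$, and $v^{1/N}\le(\|w\|/r)^{p/N}K^pN^{p/(2N)}$.
\end{proof}

\begin{remark}
The type-II theorem of \citet{GJLLS} is \eqref{eq:typeII} with
$Cd^pN^{1/(2Np)}$ in place of $K^pN^{p/(2N)}$, for $\nu$ with a finite first
moment. Since $p\le1$, it follows with $C=K^p$.
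\end{remark}

\begin{theorem}[Type-I error]\label{thm:I}
Let $\alpha\in(0,1)$ and $r>0$.
\begin{enumerate}
\item[(i)] If $\theta(r)\ge m$, then $\PI(r)\le\exp\{-a(\theta(r)-m)\}$.
\item[(ii)] Let $C_1>0$ and
$C_2:=\ex_\mu\big[\exp(\frac12C_1^2\|X\|^{2p})\big]\in[1,\infty]$. Then
$\PI(r)\le C_2\exp\{-\frac12C_1^2\theta(r)^2\}$. In particular,
$\PI(r^*)\le\alpha$ for
\begin{equation}\label{eq:rstar}
r^*:=\|w\|\sqrt NK^{N-1}\max\bigg\{
\Big[\frac2{C_1^2}\log\frac{C_2}\alpha\Big]^{\frac1{2p}},
\Big[\frac2{C_1^2}\log\frac{C_2}\alpha\Big]^{\frac N{2p}}\bigg\}.
\end{equation}
\item[(iii)] If $a(t)\ge\kappa t^2$ for all large $t$, then $C_2$ and $r^*$ are
finite whenever $C_1^2<2\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u\ge m$ and suppose that $A=\{F>u\}$ has positive measure. For $\nu=\mu_A$,
inequality \eqref{eq:coupling} reads $u-m\le W_c(\mu,\mu_A)$. Applying $a$ and
using \eqref{eq:conditioning}, we get $a(u-m)\le-\log\mu(A)$. Thus
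\begin{equation}\label{eq:tail}
\mu(F>u)\le e^{-a(u-m)},\qquad u\ge m,
\end{equation}
which also holds when $\mu(A)=0$. With \eqref{eq:inclusion}, this proves (i).

The bound in (ii) is \eqref{eq:inclusion} followed by Markov's inequality for
$\exp(\frac12C_1^2F^2)$, and $r^*$ is the value of $r$ at which it equals
$\alpha$. (If $C_2=\infty$, then $r^*=\infty$ and $\Omega_{r^*}$ is empty.)

For (iii), write
$C_2=1+\int_0^\infty C_1^2u\,e^{C_1^2u^2/2}\mu(F>u)\,du$. The integral converges,
because \eqref{eq:tail} gives $\mu(F>u)\le e^{-\kappa(u-m)^2}$ for large $u$.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
The type-I theorem of \citet{GJLLS} assumes that $a(t)\ge Ct^2$ for $t<t_0$. It
gives a threshold of the form \eqref{eq:rstar}, with the same $C_2$, with
$C_1\le(2(m+C))^{-1/2}$, and with $d^NC(N)$ in place of $K^{N-1}$ for an
unspecified $C(N)$. Part~(ii) gives this for every $C_1>0$. We add three comments.
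\begin{enumerate}
\item The theorem has content only if $C_2<\infty$. For this the original proof
invokes \citet[Corollary~2.6(ii)]{GJ}, which does not hold under a condition near
the origin alone (Section~\ref{ssec:exponential}). What the proof of that
corollary uses is a bound $Cs^2$ on the convex conjugate of $a$ for large $s$.
Such a bound implies $a(t)\ge t^2/(4C)$ for large $t$, so part~(iii) applies to all
$C_1<(2C)^{-1/2}$. This contains the printed range if $m>0$; if $m=0$, then
$C_2=1$. The deviation functions proportional to $t^2\wedge t^{2q}$, $q\ge1$, that
arise for rough differential equations satisfy the hypothesis of (iii).
\item The printed threshold has $2/C_1$ where its derivation produces $2/C_1^2$.
The version with $2/C_1$ also follows from \eqref{eq:rstar}, on taking
$C(N)=K^{N-1}(1\vee C_1^{-1})^{N/(2p)}$. The tail bound displayed alongside that
theorem has a maximum of two powers of $r$ in the exponent. Inverting the printed
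threshold gives the minimum, as in $\theta$.
\item The original pathwise estimate omits level zero, which amounts to our
convention $w_0=0$. In general $w_0$ has to be added to the threshold. For example,
if $\mu$ is the point mass at the zero path and $w=(1,0,\dots,0)$, the statistic
equals $1$, while \eqref{eq:rstar} tends to $0$ as $\alpha\to1$.
\end{enumerate}
\end{remark}

The proof of the two theorems is now complete. We record what the same argument
gives when $a$ is controlled only near the origin, where $r^*$ may be infinite.

\begin{proposition}\label{prop:origin}
Suppose that $a(t)\ge Ct^2$ for $t<t_0$, where $C,t_0>0$. Let $\alpha\in(0,1)$ and
$\ell:=\log(1/\alpha)$. Then $\PI(r)\le\alpha$ for
\[
r=\theta^{-1}\Big(m+\max\Big\{\sqrt{\ell/C},\ \ell/(Ct_0)\Big\}\Big).
\]
\end{proposition}

\begin{proof}
Let $t$ be the maximum above and $A:=\{F>m+t\}\supset\Omega_r$. We may assume
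$\mu(A)>0$. By continuity, $a(s)\ge Cs^2$ on $[0,t_0]$. If $t\le t_0$, then
$a(t)\ge\ell$ and \eqref{eq:tail} applies. Otherwise put $\varepsilon:=t_0/t$ and
$\nu:=(1-\varepsilon)\mu+\varepsilon\mu_A$. Then $\ex_\nu[F]\ge m+t_0$, so
$W_c(\mu,\nu)\ge t_0$ by \eqref{eq:coupling}. Convexity of $h\log h$ gives
\[
Ct_0^2\le\Hent(\nu|\mu)\le\varepsilon\Hent(\mu_A|\mu)=-\frac{t_0}{t}\log\mu(A).
\]
Hence $\mu(A)\le e^{-Ct_0t}\le\alpha$.
\end{proof}

\begin{remark}[Other topologies]
This section uses only \eqref{eq:inclusion} and the triangle inequality for $D$.
It therefore applies on any separable metric space of paths where the bound of
Lemma~\ref{lem:path} holds with some $K$. Homogeneous variation norms are an
example, by the extension theorem of \citet{Lyons}. In the rough regime the TCI
must concern the lifted path, as Section~\ref{ssec:area} shows. We take the TCI as
a hypothesis and do not establish it for solutions of rough differential equations.
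\end{remark}

\section{Examples}\label{sec:examples}

In both examples $\mu$ is carried by smooth paths in $C^\gamma$, the cost is
$c(x,y)=\|x-y\|_\gamma^p$, and $F(x)=\|x\|_\gamma^p$. Neither example is needed for
the proofs above.

\subsection{A line with random slope}\label{ssec:exponential}

Let $d=1$, let $\xi$ be a standard exponential variable, and let $\mu$ be the law
of $X_t=\frac12\xi^{1/p}t$. Then $F(X)=\xi$. We claim that
Assumption~\ref{ass:tci} holds with
\[
a(t)=(\sqrt{1+t}-1)^2,
\]
a convex function satisfying $a(t)\ge t^2/9$ for $t\le3$.

Let $\nu=h\mu$ have finite entropy, and put $W:=W_c(\mu,\nu)$. Leave the common
mass $(h\wedge1)\mu$ in place and couple the remainders arbitrarily. Since
$c(x,y)\le F(x)+F(y)$, this shows that $W\le\ex_\mu[F|h-1|]$. For $s\ge0$, the
elementary inequalities $\pm sh\le h\log h-h+e^{\pm s}$ and $e^{-s}+s\le e^s-s$ give
\[
s|h-1|\le(h\log h-h+1)+(e^s-1-s).
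\]
Taking $s=\lambda F$ with $\lambda\in[0,1)$ and integrating, we obtain
\[
\lambda W\le\Hent(\nu|\mu)+\frac{\lambda^2}{1-\lambda}.
\]
So $W$ is finite, and the choice $\lambda=1-(1+W)^{-1/2}$ yields
$a(W)\le\Hent(\nu|\mu)$.

Thus $\mu$ satisfies the printed hypotheses of the type-I theorem, and $\|X\|_\gamma$
has moments of all orders. Yet $C_2=\ex[\exp(\frac12C_1^2\xi^2)]=\infty$ for every
$C_1>0$. Moreover, the $(1-\alpha)$-quantile of
$S^N_{0,1}(X)=\xi^{N/p}/(2^NN!)$ equals
\[
\frac{(\log(1/\alpha))^{N/p}}{2^NN!}.
\]
No critical value of order $(\log(1/\alpha))^{N/(2p)}$ is therefore valid as
$\alpha\to0$, and the order $(\log(1/\alpha))^{N/p}$ in
Proposition~\ref{prop:origin} is attained.

\subsection{Small loops with large area}\label{ssec:area}

Let $\gamma\le1/2$ and $d,N\ge2$. These are exactly the cases in which
\eqref{eq:n} excludes $n=1$. Identify the first two coordinates with $\mathbb C$
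and consider the smooth loops
\[
z^j_t:=\sum_{l=1}^j2^{-l}e^{2\pi i4^lt},\qquad j\ge1.
\]
With $\delta=|t-s|$, splitting the sum at $2^l=\delta^{-1/2}$ gives
\[
|z^j_t-z^j_s|\le\sum_{l\ge1}\min\{2\pi2^l\delta,\,2^{1-l}\}\le(4\pi+4)\sqrt\delta,
\]
so $\|z^j\|_\gamma\le18$ for all $j$. On the other hand, for
$w=e_1\otimes e_2-e_2\otimes e_1$, orthogonality of the exponentials gives
\[
\langle w,S_N(z^j)\rangle=\operatorname{Im}\int_0^1\overline{z^j_t}\,dz^j_t=2\pi j.
\]

Let $\mu$ be the law of $z^J$, where $\mathbb P(J\ge j)=1/(1+\log j)$ for integers
$j\ge1$. The cost between any two of the loops is at most $36$. Pinsker's
inequality, $\sup_A|\nu(A)-\mu(A)|^2\le\frac12\Hent(\nu|\mu)$
\citep[Theorem~1.4]{GL10}, thus gives $W_c(\mu,\nu)\le36\sqrt{\Hent(\nu|\mu)/2}$.
So the TCI holds with $a(t)=t^2/648$, and $C_2$ is finite for every $C_1$.

Nevertheless, $\PI(r)\sim1/\log r$ as $r\to\infty$. The alternative
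$\nu=\mu(\,\cdot\mid J\ge2)$ has bounded support and finite entropy, and the power
against it is at least $\PI(r)$ for $r\ge2\pi$. The two theorems would make these
probabilities decay at least polynomially in $r$. Both therefore fail for the plain
H\"older norm in this range, whatever the constants.

\section{Conclusion}

The two error bounds for signature tests are instances of the coupling inequality
\eqref{eq:coupling}: one at the given alternative, the other at the null law
conditioned on its tail. The signature enters only through a polynomial growth
bound, which follows from Chen's identity at a midpoint. Quadratic growth of the
deviation function at infinity gives critical values of order
$(\log(1/\alpha))^{N/(2p)}$. Quadratic behaviour at the origin alone gives the order
$(\log(1/\alpha))^{N/p}$, and in general nothing better.

\end{document}
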